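# How wide must a U-net be? Sharp channel counts for linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many channels a U-net with small filters needs at each level in order to invert a smoothing operator at the minimax rate. We answer this for homogeneous elliptic convolution operators with analytic symbol in dimension $d$. For algebraic symbols there are exactly three cases. At $\ell$ levels below the optimal resolution, the necessary and sufficient number of channels is of order $1$ if the symbol of the inverse is a polynomial, $\ell^{d-1}$ if it is any other rational function, and $\ell^d$ otherwise. The upper bounds are attained by linear networks, which can be trained without knowing the operator. The lower bounds allow arbitrary nonlinearities, subject to a stability or precision condition, and hold even with a known operator and no noise. We also show that the simplified U-nets of del Álamo, once their first layer is local, need filters of size exactly of order $\log^d(1/\sigma)$ to invert fractional integration at noise level $\sigma$.

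## 1. Introduction

Let $f$ be an $s$-Hölder function on the torus $\mathbb T^d$, observed through
$$dY(x)=Tf(x)\,dx+\sigma\,dW(x), \tag{1}$$
where $T$ is a convolution operator that smooths by $\beta$ derivatives and $dW$ is white noise. For known $T$, the minimax squared $L^2$ risk is of order
$$\rho_\sigma=\sigma^{\frac{4s}{2s+2\beta+d}},\qquad\text{attained at resolution level}\qquad J_\sigma=\Big\lceil\frac{2\log_2(1/\sigma)}{2s+2\beta+d}\Big\rceil,$$
see [3, 6]. Del Álamo [5] studied this problem when $T$ is unknown and one is given $N$ independent training pairs $(f_i,Y_i)$. His estimator minimizes the empirical risk over a class of simplified U-nets, called SU-nets.

In the network that attains the rate in [5], the U-shaped part does not invert anything. The inversion is done by the first layer, a convolution with a trainable function whose support may fill the observation window. The other layers denoise, with the same number of channels at every level. The original U-net [21] has no such first layer. All its filters are small, and its number of channels doubles at every level on the way down.

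This suggests a question. *Can the U itself invert the operator, and how fast must it widen in order to do so?*

We find that the answer is not determined by the degree of ill-posedness. Consider three operators in the plane.

| Symbol of $T^{-1}$ | Order of the number of channels at level $J_\sigma-\ell$ |
|---|---|
| $\xi_1^2+\xi_2^2$ | $1$ |
| $(\xi_1^4+\xi_2^4)/(\xi_1^2+\xi_2^2)$ | $\ell$ |
| $(\xi_1^4+\xi_2^4)^{1/2}$ | $\ell^2$ |

These symbols agree up to a factor of two, so the three problems have the same minimax rate. What separates them is how the symbol continues to complex frequencies. Constant width is not enough for the last two, and doubling is more than any of them needs.

### *1.1. Inverse problems with unknown operator*

Rates for unknown or noisy operators go back to Efromovich and Koltchinskii [7] and Hoffmann and Reiß [15]. In [5] the training signals have an arbitrary distribution on a Hölder ball, and we keep that model. Our question matters most in this setting. If $T$ is known, one can apply an approximate inverse before the network. If it is unknown, the network has to represent the inverse itself.

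### *1.2. Why channels are needed*

Suppose that $T^{-1}$ is not a differential operator. Changing the data on a cube of side $2^{-j}$ then changes the correct reconstruction on a surrounding shell, at a distance of order $2^{-j}$ from the cube. If the cube is a few filter widths across at level $j$, the skip connections at finer levels cannot bridge this distance. The change must pass through a bounded number of pixels at level $j$.

The change has size $2^{-js}$ and has to be reproduced with accuracy $2^{-J_\sigma s}$. The required relative accuracy therefore becomes geometrically finer on the way down. The number of channels is the numerical rank of the cube-to-shell interaction at that accuracy.

### *1.3. Literature on multiscale networks and nonlocal operators*

Our upper bound is a variable-order version of the fast multipole method [14]. The idea of increasing the expansion order towards coarse levels is due to Sauter [22]; see also [2]. It is also known that a differential equation for the kernel reduces the number of terms from $n^d$ to $n^{d-1}$, see [11]. Multipole and wavelet algorithms were turned into networks in [9, 10]. Lei, Shi and Zhou [18] prove upper bounds for learning integral operators with the architecture of [10]. Further structural studies of U-nets are [1, 23].

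We are not aware of level-by-level lower bounds for U-nets in inverse problems. Lower bounds on the separation rank of Helmholtz kernels are given in [8]. Communication arguments for the width of graph networks appear in [20], and entropy arguments for Lipschitz approximation schemes in [4].

To bound the rank from below, we use the fact that branching of a symbol makes the operator antilocal. This idea is due to Liess [19] and Isakov [17, Lemma 3.5.4]. García-Ferrero and Rüland [12] made it quantitative for operators built from one-dimensional fractional Laplacians. It is also related to Gonchar's principle that very fast rational approximation forces single-valuedness [13].

### *1.4. Contributions*

We characterize the channel profile that is necessary and sufficient for the minimax rate by a single rank function (Theorem 1). We determine its order for all algebraic symbols and all symbols of noninteger degree (Theorem 2). We deduce the optimal filter size for SU-nets with a local first layer (Theorem 3). Finally, networks with the optimal profile can be learned from $\rho_\sigma^{-1}$ training pairs, up to logarithms (Theorem 4). The main novelty lies in the lower bounds and the resulting classification.

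### *1.5. Organization of the paper*

Section 2 contains the definitions and results. Section 3 discusses their scope, and Section 4 contains the proofs.

## 2. Results

### *2.1. Assumptions*

We write $|x|$ for the maximum norm of a vector, and $\|\cdot\|$ for the $L^2$ or Euclidean norm. Functions on $\mathbb T^d$ are identified with $1$-periodic functions. Let $\mathcal C^s=B^s_{\infty,\infty}$ be the Hölder–Zygmund space, normed so that $\|f\|_\infty\le\|f\|_{\mathcal C^s}$. For $s,L>0$, let $\mathcal C^s_L$ be the set of periodic functions with mean zero and $\|f\|_{\mathcal C^s}\le L$.

**Definition 1** (Operators). Let $\beta>0$. A *symbol* is a real analytic function $a:\mathbb R^d\setminus\{0\}\to\mathbb C\setminus\{0\}$ such that $a(\lambda\xi)=\lambda^\beta a(\xi)$ for $\lambda>0$ and $a(-\xi)=\overline{a(\xi)}$. We write $A$ for the Fourier multiplier with symbol $a$, where $a(0)=0$. The forward operator $T$ is the inverse of $A$ on periodic functions with mean zero.

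Thus $T$ is translation invariant and $\beta$-smoothing, as in [5]. Positive constants $c,C$ may change from line to line and depend only on $a,d,s,L$.

**Definition 2.** A symbol is *branched* if its germ at some real point continues analytically, along a path in $\mathbb C^d$, to a nonzero real point where the result differs from the germ of $a$.

**Example 1.** If $\beta\notin\mathbb N$, the path $e^{i\vartheta}\xi$, $0\le\vartheta\le2\pi$, shows that $a$ is branched. Half of this path shows that an even symbol of odd degree is branched. Hence $T=(-\Delta)^{-\beta/2}$ has a branched symbol unless $\beta$ is an even integer. This includes $\beta=1$, the order of the normal operator in X-ray tomography. Periodic Abel integration, with $a(\xi)=(i\xi)^{1/2}$, is another example.

**Definition 3** (Far-field rank). Let $Q_0=\{|x|\le1/2\}$ and $B=\{3/2\le|x|\le5/2\}$. For $n\ge0$, let $\nu(n)$ be the number of singular values larger than $e^{-n}$ of the compact operator
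$$H:L^2(Q_0)\to L^2(B),\qquad Hg=(Ag)|_B .$$

### *2.2. Formalization of U-nets*

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$ in $\mathbb T^d$, and let $c_Q$ be the centre of $Q$.

**Definition 4.** A *U-net* $F$ of depth $J$, radius $k\ge1$ and widths $w_0,\dots,w_J\ge1$ computes tensors $x^{(j)},z^{(j)}\in(\mathbb R^{w_j})^{\mathcal D_j}$ as follows.

- First layer: $x^{(J)}_Q=\int\psi(y-c_Q)\,dY(y)$.
- Contracting path: $x^{(j)}=E_j(x^{(j+1)})$ for $j=J-1,\dots,0$.
- Expanding path: $z^{(0)}=D_0(x^{(0)})$ and $z^{(j)}=D_j(z^{(j-1)},x^{(j)})$ for $j=1,\dots,J$.
- Last layer: $F(Y)=\sum_Q z^{(J)}_Q\cdot\phi(\cdot-c_Q)$.

The functions $\psi,\phi$ are square integrable, $\mathbb R^{w_J}$-valued and supported in $\{|y|\le k2^{-J}\}$. The blocks $E_j,D_j$ are arbitrary measurable maps whose output at $Q\in\mathcal D_j$ depends only on input entries at cubes $Q'$ with $|c_{Q'}-c_Q|\le k2^{-j}$.

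The network is *linear convolutional* if $E_j$ and $D_j$ are linear and commute with translations by $2^{1-j}\mathbb Z^d$.

A block may contain any number of layers, activation functions and pooling operations. One real number can encode arbitrarily many, so a lower bound on the width requires some restriction on what a channel carries.

**Definition 5.** Level $j$ has *precision* $b\ge0$ if at least one of the following holds.

1) The blocks $D_i$ with $i>j$ are affine in their first argument. In this case any $b\geq 0$ is allowed.
2) The map $Y\mapsto z^{(j)}$ is $\Lambda'$-Lipschitz under $L^2$ perturbations, the map $z^{(j)}\mapsto F$ is $\Lambda''$-Lipschitz for all fixed values of the tensors $x^{(i)}$, and $\Lambda'\Lambda''\le e^b(2^j/k)^\beta$.
3) Each coordinate of $z^{(j)}$ takes at most $e^b$ values.

**Example 2** (SU-nets). Index scalar tensors by $p\in(\mathbb Z/2^j\mathbb Z)^d$, and put
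$$(\alpha*_\downarrow x)_p=\sum_l\alpha_lx_{2p-l},\qquad(\alpha*_\uparrow x)_p=\sum_{l:\,p+l\in2\mathbb Z^d}\alpha_lx_{(p+l)/2}.$$
The periodic form of the SU-net in [5, Definition 4] is given by $x^{(j)}=\alpha_j*_\downarrow x^{(j+1)}$, $z^{(0)}=x^{(0)}$ and
$$z^{(j+1)}=\alpha'_j*_\uparrow z^{(j)}+\sum_{e=1}^{2^d-1}\lambda'_{j,e}*_\uparrow\operatorname{soft}_{\tau_j}\big(\lambda_{j,e}*_\downarrow x^{(j+1)}\big),$$
where $\operatorname{soft}_\tau$ is soft thresholding. Its first and last layers are centred at the points $2^{-J}p$.

We call the SU-net *$k$-local* if its discrete filters are supported in $\{|l|\le k\}$ and $\psi,\phi$ are supported in $\{|y|\le k2^{-J}\}$. It is then a U-net of radius $2k$ with $w_j=1$, and every level has precision $0$.

### *2.3. Main results*

For a distribution $\Pi$ on $\mathcal C^s_L$, write $\mathcal R_\Pi(F)=\mathbb E_{f\sim\Pi}\mathbb E_W\|F(Y)-f\|^2$.

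**Theorem 1.** *Let $a$ be any symbol.*

(a) *For $0<\sigma\le1/2$ there is a linear convolutional U-net of depth $J_\sigma$ and radius $3$ such that*
$$w_j\le C+2\nu\big(C(J_\sigma-j)\big)\qquad\text{and}\qquad\sup_{f\in\mathcal C^s_L}\mathbb E_W\|F(Y)-f\|^2\le C\rho_\sigma.$$

(b) *There are a distribution $\Pi_0$ on $\mathcal C^s_L$ and a constant $C_0\geq1$ with the following property. Let $\sigma\ge0$, and let $F$ be a U-net of any depth $J$ and radius $k$. Let $j\le J$ be a level of precision $b$ with $2^j\ge C_0k$. Then, for every $\ell\ge1$,*
$$\mathcal R_{\Pi_0}(F)\le2^{-2s(j+\ell)}\quad\Longrightarrow\quad w_jk^d\ge c\,\frac{\ell}{\ell+b}\,\nu(c\ell). \tag{2}$$

The same distribution $\Pi_0$ works for all networks, levels and noise levels.

**Theorem 2.** *As $n\to\infty$:*

(i) *if $a$ is a polynomial, then $\nu(n)=0$;*

(ii) *if $a$ is rational and not a polynomial, then $\nu(n)\asymp n^{d-1}$;*

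(iii) *if $a$ is branched, then $\nu(n)\asymp n^d$.*

*Every algebraic symbol falls into one of these cases. Every nonpolynomial symbol satisfies $cn^{d-1}\le\nu(n)\le Cn^d$ for large $n$.*

Put $\gamma=0$, $d-1$ and $d$ in cases (i), (ii) and (iii), respectively.

**Corollary 1** (Channel profile). *In each of the three cases, the rate $\rho_\sigma$ is attained with radius $3$ and*
$$w_j\le C(1+J_\sigma-j)^\gamma .$$
*Conversely, suppose that $\mathcal R_{\Pi_0}(F)\le M\rho_\sigma$. Then every level $j<J_\sigma$ of $F$ with $2^j\ge C_0k$ and precision $M(J_\sigma-j)$ satisfies*
$$w_jk^d\ge c_M(J_\sigma-j)^\gamma,$$
*where $c_M>0$ also depends on $M$.*

*Proof.* Combine Theorems 1 and 2, taking $\ell=J_\sigma-j-C_M$ in (2). For bounded $J_\sigma-j$ the lower bound is trivial. □

**Remark 1.** The precision condition is mild. The exact inverse at resolution $J_\sigma$ has norm of order $2^{J_\sigma\beta}$. For fixed $k$, the corollary allows $\Lambda'\Lambda''$ to exceed this by a factor $C^{J_\sigma-j}$. On the levels $j\le J_\sigma/2$, it allows any Lipschitz constants that are polynomial in $1/\sigma$. With a fixed number of bits per activation, (2) gives the same order with no continuity assumption.

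**Theorem 3** (Filter size of SU-nets). *Let $a$ be branched.*

(a) *Every $k$-local SU-net with $2^J\ge2C_0k$ satisfies $\mathcal R_{\Pi_0}(F)\ge e^{-Ck}$, for all weights, all thresholds and all $\sigma\ge0$.*

(b) *For $0<\sigma\le1/2$ there is a $k$-local SU-net of depth $J_\sigma$, with $k\le C\log(1/\sigma)$, whose risk is at most $C\rho_\sigma$ uniformly over $\mathcal C^s_L$.*

So SU-nets with bounded filters are inconsistent however deep they are. The optimal number of coefficients per filter is of order $\log^d(1/\sigma)$. This is the order prescribed in [5, Assumption 3], where it is chosen for a different reason, namely to control an entropy bound.

We now return to unknown operators. Let $J=J_\sigma$ and $w\in\mathbb N$. Let $\gamma$ be as above, or take $\gamma=d$ for an arbitrary symbol. Define $\mathcal F$ as the finite class of linear convolutional U-nets of depth $J$ and radius $3$ with the following specifications:

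- the widths are $w_j=w(J-j)^\gamma$ for $j<J$;
- the first and last layers are the fixed polynomial layers of Section 4.2;
- the weights lie in $\delta\mathbb Z\cap[-1/\delta,1/\delta]$, where $\delta=2^{-J(s+\beta+1)}$.

We clip their outputs to $[-L,L]$.

**Theorem 4** (Training). *There are $w_*,\sigma_0>0$, depending on $a,d,s,L$, such that the following holds for $w\ge w_*$ and $0<\sigma\le\sigma_0$. Let $\Pi$ be any distribution on $\mathcal C^s_L$. Let $(f_i,Y_i)_{i\le N}$ be independent pairs from (1) with $f_i\sim\Pi$, and let $\hat F$ minimize $\sum_i\|F(Y_i)-f_i\|^2$ over $\mathcal F$. Then*
$$\mathbb E\,\mathcal R_\Pi(\hat F)\le C\Big(\rho_\sigma+\frac{w^2\log^{2\gamma+2}(1/\sigma)}{N}\Big).$$

The minimax rate is thus reached with $o(\sigma^{-2})$ training pairs. The bound in [5], which concerns symbols without our analyticity assumption, requires more than $\sigma^{-4}$.

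### *2.4. Structure of the proof*

Section 4.1 shows that a far field which is small on $B$ is small everywhere outside $3Q_0$. Section 4.2 uses this to build the network of Theorem 1(a) from singular vectors of $H$. The lower bounds rest on the following statement, proved in Section 4.3.

**Proposition 1** (Bottleneck). *There are a distribution $\Pi_0$ on $\mathcal C_L^s$ and constants $C_0,C_2,C_3$ such that, for $F,j,b,\sigma$ as in Theorem 1(b) and every integer $n\ge1$,*
$$n\,\nu(n)\ge C_2w_jk^d(n+b)\quad\Longrightarrow\quad\mathcal R_{\Pi_0}(F)\ge c\,2^{-2js}e^{-C_3n}.$$

*Proof of Theorem 1(b).* Take $n=\lceil s\ell\log(2)/C_3\rceil$. For $\ell$ above a constant $\ell_0$ we have $ce^{-C_3n}>2^{-2s\ell}$. The assumed risk bound then forces $n\nu(n)<C_2w_jk^d(n+b)$, which gives (2). For $\ell\le\ell_0$, (2) holds after decreasing $c$, because $w_jk^d\ge1$. □

*Proof of Theorem 3(a).* Take the least $j$ with $2^j\ge2C_0k$, and take $b=0$. By Theorem 2(iii), the condition in Proposition 1 holds with $n=\lceil Ck\rceil$. The risk is therefore at least $ck^{-2s}e^{-C_3n}\ge e^{-C'k}$. □

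Theorems 2, 3(b) and 4 are proved in Sections 4.4, 4.5 and 4.6.

## 3. Conclusion and outlook

A U-net with small filters can invert the operators considered here at the minimax rate. Its width has to grow polynomially with the level, and for algebraic symbols the degree is $0$, $d-1$ or $d$. Channels and filter size enter the lower bound only through the product $w_jk^d$. For branched symbols, the order $\log^d(1/\sigma)$ of the largest such product is attained both with bounded filters and with a bounded number of channels.

For symbols that are neither rational nor branched, Theorem 1 still describes the profile through $\nu$, but we only locate $\nu(n)$ between $n^{d-1}$ and $n^d$. We have not treated inhomogeneous symbols or kernels with singularities away from the origin. Global attention layers and cascades of several U-nets lie outside Definition 4. It would be interesting to know how much width a cascade can save.

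## 4. Proofs

Throughout, $t=s+\beta$, $m$ is a fixed integer larger than $t$, and $\mathcal P_n$ denotes the polynomials of degree at most $n$. Dilates $\lambda Q$ of a cube are concentric. The exponent $\theta\in(0,1)$ may decrease from line to line. We use three standard facts.

**(F1)** The operator $A$ is bounded from $\mathcal C^t(\mathbb R^d)$ to $\mathcal C^s(\mathbb R^d)$, and $T$ maps $\mathcal C^s_L$ into a bounded subset of $\mathcal C^t$. Both statements follow by applying the multiplier to each Littlewood–Paley block.

**(F2)** The operator $A$ is convolution with a real distribution $K$ that is homogeneous of degree $-d-\beta$ and real analytic off the origin [16, Theorems 7.1.16 and 8.4.18]. By homogeneity, $K$ extends holomorphically to a cone $\{|\operatorname{Im}z|<c|\operatorname{Re}z|\}$, on which $|K(z)|\le C|z|^{-d-\beta}$.

**(F3)** Let $\Omega$ be a domain in $\mathbb C^n$, or a finite chain of polydiscs along which functions are continued. Fix a compact subset $E$ of $\Omega$ and a nonempty open set $I$ of real points of $\Omega$. Every holomorphic $h$ on $\Omega$ with $|h|\le M$ satisfies
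$$\sup_E|h|\le CM^{1-\theta}\big(\sup_I|h|\big)^\theta,$$
where $C$ and $\theta$ depend only on $\Omega,E,I$. This is the two-constants theorem, applied one variable at a time; compare [12, Section 2.2].

### *4.1. Propagation of the far field*

For $r>0$ put $A_rg=\sum_{\mu\in\mathbb Z^d}(Ag)(\cdot+\mu/r)$, and put $A_0=A$.

**Lemma 1.** *There is $r_0\in(0,1/8]$ such that the following holds for $0\le r\le r_0$. If $g$ is supported in $2Q_0$ and $\|g\|\le1$, then*
$$|Ag(x)|\le C\|A_rg\|_{L^2(B)}^\theta\,|x|^{-d-\beta}\qquad\text{for }|x|\ge3/2 .$$

*Proof.* Let $\epsilon=\|A_rg\|_{L^2(B)}$. By (F2), $A_rg$ and its gradient are bounded by $C$ on $B$. Hence $\sup_B|A_rg|\le C\epsilon^{2/(d+2)}$.

Fix a real $\omega$ with $|\omega|=1$. For $\lambda\ge3/2$, homogeneity gives
$$U(\lambda):=Ag(\lambda\omega)=\lambda^{-d-\beta}\Gamma(1/\lambda),\qquad\Gamma(\tau)=\int K(\omega-\tau y)g(y)\,dy .$$
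The function $\Gamma$ is holomorphic and bounded by $C$ on a fixed complex neighbourhood of $[0,2/3]$. Choose $R\ge3$ so that this neighbourhood contains $\{|\tau|\le2/R\}$. If $r_0$ is small, (F2) shows that
$$U_1(\lambda)=\sum_{\mu\ne0}Ag(\lambda\omega+\mu/r)$$
is holomorphic and bounded by $C$ for $|\lambda|<4R$. For $r=0$ put $U_1=0$.

We have $|U+U_1|\le C\epsilon^\theta$ on $[3/2,5/2]$. By (F3), a bound of this form persists along the real axis up to $3R$, and along a neighbourhood of one full turn around the circle $|\lambda|=R$.

If $\beta\notin\mathbb N$, the turn replaces $U+U_1$ by $e^{-2\pi i\beta}U+U_1$. Subtracting gives $|U|\le C\epsilon^\theta$ near $R$. If $\beta\in\mathbb N$, then $U$ is holomorphic outside the circle and vanishes at infinity, so
$$U(\lambda)=\frac1{2\pi i}\oint_{|z|=R}\frac{U(z)+U_1(z)}{\lambda-z}\,dz=O(\epsilon^\theta)\qquad\text{for }2R\le\lambda\le3R .$$
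In both cases $|\Gamma|\le C\epsilon^\theta$ on a fixed subinterval of $(0,2/3)$. By (F3) the same holds on $[0,2/3]$. All constants are uniform in $\omega$. □

### *4.2. Approximation properties*

We need a standard local expansion.

**Lemma 2.** *Let $\|u\|_{\mathcal C^t}\le C$, and let $Q$ be a cube of side $h\le1$. Then*
$$u(c_Q+hy)=p(y)+h^tv(y),$$
*where $p\in\mathcal P_m$, $|v(y)|\le C(1+|y|)^{m+1}$, and $\|\chi v\|_{\mathcal C^t}\le C_\chi$ for each $\chi\in C_c^\infty$.*

*Proof.* Split $u=u_1+u_2$, where $u_1$ collects the Littlewood–Paley blocks with frequencies up to $1/h$. Then $h^{-t}u_2(c_Q+h\,\cdot)$ is bounded in $\mathcal C^t$, and the derivatives of order $m+1$ of $h^{-t}u_1(c_Q+h\,\cdot)$ are bounded. Let $p$ be the Taylor polynomial of degree $m$ of $u_1(c_Q+h\,\cdot)$ at zero. □

*Proof of Theorem 1(a).* Let $J=J_\sigma$ and $\epsilon_j=2^{-(s+1)(J-j)}$.

**The channels.** Let $V_J=\mathcal P_{2m+1}\subset L^2(Q_0)$. For $j<J$, let $V_j$ be spanned by:

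- the space $\mathcal P_{2m+1}$;
- the functions $A(1_{3Q_0}p)|_{Q_0}$ with $p\in\mathcal P_m$;
- the right singular vectors with singular value above $e^{-C_*(J-j)}$, both of $H$ and of its analogue for the adjoint $A^*$.

By reflection, these two operators have the same singular values. Hence $\dim V_j\le C+2\nu(C_*(J-j))$.

Let $g\perp V_j$ with $\|g\|\le1$, and let $|x|\ge3/2$. The vanishing moments of $g$ give $|Ag(x)|\le C|x|^{-d-\beta-2m-2}$. Lemma 1 gives $|Ag(x)|\le Ce^{-\theta C_*(J-j)}|x|^{-d-\beta}$. The same bounds hold for $A^*$. Taking geometric means and choosing $C_*$ large, we obtain
$$|Ag(x)|+|A^*g(x)|\le C\epsilon_j|x|^{-d-\beta-m-1},\qquad0\le j\le J. \tag{3}$$

For $j<J$ we also have
$$\int_{|y|>3/2}p(y)A^*g(y)\,dy=0\qquad\text{for }p\in\mathcal P_m. \tag{4}$$
To see this, let $p$ be homogeneous of degree $i\le m$, and let $\chi\in C_c^\infty$ equal one on $3Q_0$. By dominated convergence, the integral is the limit as $R\to\infty$ of
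$$\langle A(\chi(\cdot/R)p),g\rangle-\langle A(1_{3Q_0}p),g\rangle .$$
The second term vanishes by the choice of $V_j$. The first equals $R^{i-\beta}\langle(A(\chi p))(\cdot/R),g\rangle$. Since $g\perp\mathcal P_m$, it is $O(R^{i-\beta-m-1})$ and tends to zero.

**The network.** Let $P_j$ be the orthogonal projection onto the functions whose restriction to each $Q\in\mathcal D_j$ is a rescaled element of $V_j$. We identify such functions with their tensors of coefficients in an orthonormal basis.

Lift the cubes to $\mathbb R^d$. For $j\ge1$ let $I(Q)=3\hat Q\setminus3Q$, where $\hat Q$ is the parent of $Q$. For $j=0$ let $I(Q)=\mathbb R^d\setminus3Q$. Define
$$M_jx=A(1_{I(Q)}x)\ \text{ on }Q\in\mathcal D_j,\qquad\mathcal Nx=A(1_{3Q}\,\pi_Qx)\ \text{ on }Q\in\mathcal D_J,$$
where $\pi_Q$ is the orthogonal projection of $L^2(3Q)$ onto $\mathcal P_m$. Starting from $x^{(J+1)}=Y$ and $z^{(-1)}=0$, put
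$$x^{(j)}=P_jx^{(j+1)}\quad(j\le J),\qquad z^{(j)}=P_j\big(z^{(j-1)}+M_jx^{(j)}\big)\quad(j<J),$$
$$F(Y)=z^{(J)}=P_J\big(z^{(J-1)}+M_Jx^{(J)}+\mathcal Nx^{(J)}\big).$$
This is a linear convolutional U-net of radius $3$ with $w_j=\dim V_j$. Locality at level $0$ is automatic, because $\mathcal D_0$ has one element. The first and last layers consist of an orthonormal polynomial basis on $2^{-J}Q_0$, and depend on $a$ only through $\beta$.

**Variance.** Schur's test gives $\|M_j\|\le C2^{j\beta}$, and scaling gives $\|\mathcal N\|\le C2^{J\beta}$. So $F$ has operator norm at most $C2^{J\beta}$ and rank at most $C2^{Jd}$. Its variance is at most $C\sigma^22^{J(2\beta+d)}\le C\rho_\sigma$.

**Bias.** Run the network on $u=Tf$. Define $\Phi_j=A(1_{\mathbb R^d\setminus3Q}u)$ on $Q\in\mathcal D_j$, with $\Phi_{-1}=0$. Define $\mathcal N_0u=A(1_{3Q}u)$ on $Q\in\mathcal D_J$. Then
$$\Phi_j=\Phi_{j-1}+M_ju,\qquad f=\Phi_J+\mathcal N_0u,\qquad\mathcal Nx^{(J)}=\mathcal Nu .$$
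Subtracting these identities from the recursion for $z^{(j)}$, and using that projections are contractions, we get
$$\|F(u)-f\|\le\sum_{j\le J}\|M_j(u-x^{(j)})\|+\sum_{j<J}\|(I-P_j)\Phi_j\|+\|(\mathcal N_0-\mathcal N)u\|+\|(I-P_J)f\|. \tag{5}$$
We bound each of the four terms by $C2^{-Js}$. Note that $\sum_j\epsilon_j2^{-js}\le2\cdot2^{-Js}$.

For the first term, write $u-x^{(j)}=\sum_{i=j}^Jg_i$ with $g_i=(I-P_i)P_{i+1}\cdots P_Ju$. On a cube $Q'\in\mathcal D_i$ these projections are contractions that fix $\mathcal P_m$. So Lemma 2 gives $\|g_i\|_{L^2(Q')}\le C2^{-i(t+d/2)}$. If $y\in Q\in\mathcal D_j$ and $Q'\subset I(Q)$, then (3) yields
$$|A(1_{Q'}g_i)(y)|\le C\epsilon_i2^{-is}\big(2^i|y-c_{Q'}|\big)^{-d-\beta}.$$
Since $|y-c_{Q'}|\ge2^{-j}$, the sum over $Q'$ is at most $C\epsilon_i2^{-is}2^{-(i-j)\beta}$. Summing over $j\le i\le J$ gives $C2^{-Js}$.

For the second term, let $Q\in\mathcal D_j$ and $h=2^{-j}$, and let $g\perp V_j$ with $\|g\|\le1$. By Lemma 2, (4) and (3),
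$$|\langle\Phi_j(c_Q+h\,\cdot),g\rangle|=h^{s}\Big|\int_{|y|>3/2}v\,A^*g\Big|\le C\epsilon_jh^s .$$
Hence $\|(I-P_j)\Phi_j\|\le C\epsilon_j2^{-js}$.

For the third term, on a cube of $\mathcal D_J$ the function $(\mathcal N_0-\mathcal N)u$ is a rescaling of $2^{-Js}A(1_{3Q_0}(v-\pi_{Q_0}v))|_{Q_0}$. Split $1_{3Q_0}$ into a smooth cutoff, supported in $3Q_0$ and equal to one on $2Q_0$, and a remainder. By Lemma 2, (F1) bounds the contribution of the cutoff and (F2) bounds that of the remainder.

The fourth term is the error of piecewise polynomial approximation of $f\in\mathcal C^s_L$, which is at most $C2^{-Js}$.

The squared bias is therefore at most $C2^{-2Js}\le C\rho_\sigma$. □

### *4.3. Proof of Proposition 1*

**A random bump.** Take the span of the right singular vectors of $H$ with singular value above $e^{-n}$, and let $Z_n$ be its subspace of functions with mean zero. Then $\dim Z_n\ge\nu(n)/2$ whenever $\nu(n)\ge2$.

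Let $\varrho_n$ be a standard mollifier of radius $ce^{-n}$. If $c$ is small, every $g\in Z_n$ of norm one satisfies
$$\operatorname{supp}(g*\varrho_n)\subset2Q_0,\qquad\|A(g*\varrho_n)\|_{L^2(B)}\ge e^{-n}/2,\qquad\|g*\varrho_n\|_{C^m}\le e^{Cn}.$$
The middle inequality uses that $\nabla Ag$ is bounded near $B$. Together with Lemma 1, it gives $\|A_r(g*\varrho_n)\|_{L^2(B)}\ge e^{-Cn}$ for all $r\le r_0$. For $C'$ large, the linear map $\Theta_ng=e^{-C'n}g*\varrho_n$ therefore satisfies
$$\|\Theta_ng\|_{C^m}\le2^{-n}\|g\|,\qquad\|A_r\Theta_ng\|_{L^2(B)}\ge e^{-C_1n}\|g\|\qquad(g\in Z_n,\ r\le r_0). \tag{6}$$

Let $G=\sum_{n\ge1}\Theta_n\vartheta_n$, where the $\vartheta_n$ are independent and uniform on the unit balls of the spaces $Z_n$. Then $G$ has mean zero, is supported in $2Q_0$, and satisfies $\|G\|_{C^m}\le1$.

Put $\delta_n=\frac14e^{-(C_1+1)n}$. For every $h\in L^2(B)$ and every $n$ with $\nu(n)\ge2$,
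$$\mathbb P\big(\|A_rG-h\|_{L^2(B)}\le2\delta_n\big)\le e^{-n\nu(n)/2}. \tag{7}$$
Indeed, given all other $\vartheta_{n'}$, by (6) this event confines $\vartheta_n$ to a set of diameter at most $e^{-n}$.

**The distribution.** Take independent copies $G_Q$ of $G$, and define the periodic function
$$u=c_0\sum_{i\ge0}2^{-it}\sum_{Q\in\mathcal D_i}\sum_{\mu\in\mathbb Z^d}G_Q\big(2^i(\cdot-c_Q+\mu)\big).$$
At each level the supports have bounded overlap. So $u$ is bounded by $Cc_0$, and its $m$-th differences with step $y$ are bounded by
$$Cc_0\sum_i2^{-it}\min\{1,(2^i|y|)^m\}\le Cc_0|y|^t .$$
Thus $\|u\|_{\mathcal C^t}\le Cc_0$. By (F1), $f=Au$ lies in $\mathcal C^s_L$ if $c_0$ is small. Moreover $Tf=u$, because $u$ has mean zero. Let $\Pi_0$ be the law of $f$.

**The bottleneck.** By induction along the contracting path, $x^{(i)}_Q$ depends only on the data within distance $2k2^{-i}$ of $c_Q$. By induction along the expanding path, $F(Y)(y)$ uses $z^{(i)}$ only within distance $k2^{-i}$ of $y$, and the skip tensor $x^{(i)}$ only within distance $2k2^{-i}$. Hence $F(Y)(y)$ is determined by

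- the entries of $z^{(j)}$ within distance $k2^{-j}$ of $y$, and
- the data within distance $2k2^{-j}$ of $y$.

Choose $r=2^{-i}$ with $4k2^{-j}<r\le8k2^{-j}$. With $C_0=8/r_0$ we have $r\le r_0$. Fix $Q\in\mathcal D_i$ and let $B_Q=c_Q+rB$. Condition on the noise and on all bumps other than $G_Q$.

The bump $G_Q$ changes the data by a function of norm at most $Cc_0r^{t+d/2}$. On the torus, its support has distance at least $r/2>2k2^{-j}$ from $B_Q$. It therefore affects the output on $B_Q$ only through a vector $\zeta\in\mathbb R^\Delta$ of entries of $z^{(j)}$, where
$$\Delta\le w_j(5r2^j+2k+1)^d\le w_j(43k)^d .$$
On the other hand,
$$f(c_Q+ry)=f_0(y)+c_0r^sA_rG_Q(y),$$
where $f_0$ is fixed by the conditioning.

For $\zeta\in\mathbb R^\Delta$, run the expanding path from level $j$, with the other entries of $z^{(j)}$ and all skip tensors frozen at their values for $G_Q=0$. Call the output $F_\zeta$, and put
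$$\Psi(\zeta)=(c_0r^s)^{-1}\big(F_\zeta(c_Q+r\,\cdot)-f_0\big)\in L^2(B).$$
Then, for the actual value of $\zeta$,
$$\|F(Y)-f\|_{L^2(B_Q)}=c_0r^{s+d/2}\|\Psi(\zeta)-A_rG_Q\|_{L^2(B)}. \tag{8}$$

**Counting.** Let $\mathcal E$ be the event that the last norm in (8) is at most $\delta_n$. On $\mathcal E$ we have $\|\Psi(\zeta)\|\le C$. We cover the possible values of $\Psi(\zeta)$ on $\mathcal E$ by balls of radius $\delta_n$, following the three cases of Definition 5.

1) The map $\Psi$ is affine. The values lie in a bounded part of an affine space of dimension at most $\Delta$, so $(C/\delta_n)^\Delta$ balls suffice.
2) The vector $\zeta$ lies in a ball of radius $C\Lambda'c_0r^{t+d/2}$, and $\Psi$ has Lipschitz constant at most $\Lambda''/(c_0r^{s+d/2})$. So $(1+C\Lambda'\Lambda''r^\beta/\delta_n)^\Delta\le(Ce^b/\delta_n)^\Delta$ balls suffice.
3) There are at most $e^{b\Delta}$ values.

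In each case, (7) and a union bound show that the conditional probability of $\mathcal E$ is at most
$$\exp\big(Cw_jk^d(n+b)-n\nu(n)/2\big).$$
Take $C_2=2C+2$. The hypothesis of the proposition then implies $\nu(n)\ge2$, and it makes this probability at most $e^{-1}$. By (8),
$$\mathbb E\|F(Y)-f\|_{L^2(B_Q)}^2\ge\tfrac12c_0^2r^{2s+d}\delta_n^2 .$$
There are $r^{-d}$ cubes $Q$, and each point lies in at most $6^d$ of the shells $B_Q$. Summing over $Q$ and using $r\ge2^{-j}$ proves the claim. □

### *4.4. Proof of Theorem 2*

**Upper bounds.** If $a$ is a polynomial, then $K$ vanishes off the origin and $H=0$.

In general, divide $Q_0$ into a fixed number of small cubes. By (F2), on each of them $y\mapsto K(x-y)$ is within $C2^{-n}$ of its Taylor polynomial of degree $n$, uniformly in $x\in B$. So $H$ is within $C2^{-n}$ of an operator of rank at most $C\dim\mathcal P_n$. This gives $\nu(n)\le Cn^d$ for $n\geq1$.

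Suppose that $qa=p$ for polynomials $p$ and $q\ne0$. By the homogeneity of $a$ we may take $q$ homogeneous. Then $q(\partial)K=0$ off the origin, so $q(\partial)$ annihilates all these Taylor polynomials. The operator $q(\partial)$ maps $\mathcal P_n$ onto $\mathcal P_{n-\deg q}$: for the inner product in which the monomials $x^\alpha/\sqrt{\alpha!}$ are orthonormal, its adjoint is multiplication by $\bar q$, which is injective. Its kernel thus has dimension $O(n^{d-1})$, and $\nu(n)\le Cn^{d-1}$.

**Test functions.** Let $\kappa>0$ be a small constant. Let $\chi_n$ be the $(n+m+1)$-fold convolution power of the uniform density on $[-\kappa/n,\kappa/n]^d$. It is supported in $Q_0$ if $\kappa\le1/(2m+4)$.

Let $P$ be a real polynomial of degree less than $n$ in each variable, whose coefficient vector has norm one. Put $g=P(\partial/n)\chi_n$. In each coordinate, every derivative can be placed on a separate convolution factor at the cost of a factor $n/\kappa$. Hence $\|g\|_{C^m}\le e^{Cn}$. Furthermore,
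$$\hat g(n\zeta)=P(i\zeta)X_n(\zeta),\qquad X_n(\zeta)=\prod_{l=1}^d\Big(\frac{\sin\kappa\zeta_l}{\kappa\zeta_l}\Big)^{n+m+1}.$$
Below, $\zeta$ ranges over a bounded subset of $\mathbb C^d$ that depends only on $a$. We choose $\kappa$ so that $\kappa|\zeta|\le1$ there. Then $e^{-Cn}\le|X_n(\zeta)|\le e^{Cn}$.

For each fixed real cube $I$, we have
$$\sup_{\xi\in I}|P(i\xi)|\ge e^{-Cn}. \tag{9}$$
Indeed, $|P|\geq1$ somewhere on the unit torus by Parseval's identity, and Bernstein's bound on the growth of a polynomial off an interval applies in each variable.

Let $\epsilon=\|Hg\|$, and let $h(\zeta)$ be the Fourier transform of $1_{3Q_0}Ag$ at $n\zeta$. By (F1), $h$ is entire and bounded by $e^{Cn}$ on bounded sets. Lemma 1 with $r=0$ bounds the integral of $|Ag|$ outside $3Q_0$, and gives
$$\big|h(\zeta)-n^\beta a(\zeta)P(i\zeta)X_n(\zeta)\big|\le e^{Cn}\epsilon^\theta \tag{10}$$
for real $\zeta\ne0$. By (F3), the bound (10) persists, with other constants, along any fixed analytic continuation of $a$.

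**Branched symbols.** Continue $a$ along the path in Definition 2 to a germ $\tilde a\ne a$. Near the end point, (10) holds for both $a$ and $\tilde a$, with the same entire function $h$. Choose a real cube $I$ there on which $|\tilde a-a|\ge c$. Subtracting the two estimates gives
$$\sup_{\xi\in I}|P(i\xi)|\le e^{Cn}\epsilon^\theta .$$
By (9), $\epsilon\ge e^{-Cn}$. Thus $\|Hg\|\ge e^{-Cn}\|g\|$ on a space of dimension $n^d$. The min-max principle gives $\nu(Cn+1)\ge n^d$.

**Other nonpolynomial symbols.** Suppose that $a$ is neither branched nor a polynomial. Then $\beta\in\mathbb N$ by Example 1. Write $\zeta=(z,\eta)\in\mathbb C\times\mathbb C^{d-1}$, and expand $a(1,\eta)=\sum_la_l(\eta)$ near $\eta=0$ into homogeneous polynomials of degree $l$. The function
$$\tilde a(z,\eta)=z^\beta a(1,\eta/z)=\sum_lz^{\beta-l}a_l(\eta)$$
continues $a$ from a neighbourhood of $(1,0)$ to $\{1/2<|z|<2,\ |\eta|<c\}$.

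If $a_l=0$ for all $l>\beta$, this germ is a polynomial. Since $a$ is not branched, it would equal that polynomial everywhere. Hence $a_l\ne0$ for some $l>\beta$, and in particular $d\ge2$.

Now let $P$ depend on $\eta$ only. Divide the expression in (10), written for $\tilde a$, by $X_n$. Multiply by $z^{l-\beta-1}$ and integrate over $|z|=1$. The term $h/X_n$ is holomorphic in the closed disc and contributes nothing. We obtain
$$|a_l(\eta)P(i\eta)|\le e^{Cn}\epsilon^\theta$$
for small real $\eta$. On a cube where $|a_l|\ge c$, (9) again gives $\epsilon\ge e^{-Cn}$. Therefore $\nu(Cn+1)\ge n^{d-1}$.

**Algebraic symbols.** For $d=1$ we have just seen that every symbol is a polynomial or branched. Let $d\ge2$. A germ of an algebraic symbol satisfies an irreducible polynomial equation in $(\xi,a)$. If this equation has degree one in $a$, then $a$ is rational, because $\mathbb R^d\setminus\{0\}$ is connected. Otherwise the monodromy acts transitively on at least two roots, and $a$ is branched. □

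### *4.5. Proof of Theorem 3(b)*

Let $J=J_\sigma$ and $n=\lceil C_4J\rceil$, with $C_4$ large. Choose an even smooth function $0\le\chi\le1$ that equals one for $|\omega|\le\pi/4$ and vanishes for $|\omega|\ge\pi/2$, and whose derivatives of order $i\le n$ are bounded by $(Cn)^i$. One obtains it by convolving an indicator with $n$ mollifiers of radius $c/n$.

In this section, $\chi_j$ is the Fourier multiplier $\chi(2^{-j}\xi)$, and $S_jg=(2^{-jd/2}g(2^{-j}p))_p$ is the tensor of samples of $g$.

**Ideal filters.** Take
$$\hat\psi(\xi)=2^{-Jd/2}\chi(2^{-J-1}\xi),\qquad\hat\phi(\xi)=2^{-Jd/2}\chi(2^{-J}\xi).$$
Set the thresholds, the filter $\alpha'_0$ and all filters with $e>1$ to zero. Give the remaining filters $\alpha_j,\alpha'_j,\lambda'_{j,1}$ the transfer function $2^{d/2}\chi(\omega)$ on $[-\pi,\pi]^d$. Give $\lambda_{j,1}$ the transfer function
$$2^{d/2}a(2^{j+1}\omega)\big(\chi(2\omega)-\chi(4\omega)\big).$$
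Since $\chi_j\chi_{j+1}=\chi_j$, induction gives
$$x^{(j)}=S_j\chi_{j+1}Y,\qquad\lambda_{j,1}*_\downarrow x^{(j+1)}=S_jA(\chi_j-\chi_{j-1})Y .$$
If $g$ has spectrum in $\{|\xi|\le2^j\pi/2\}$, the upsampling filter maps $S_jg$ to $S_{j+1}g$. This is because the signal lies in $|\omega|\le\pi/4$ and its aliases lie in $|\omega|\ge3\pi/4$.

As $A\chi_{-1}=0$ on the torus, the expanding path telescopes to $z^{(J)}=S_JA\chi_{J-1}Y$. By Poisson summation, the output is $A\chi_{J-1}Y$. This spectral cutoff has risk at most
$$C\big(2^{-2Js}+\sigma^22^{J(2\beta+d)}\big)\le C\rho_\sigma .$$

**Truncation.** The symbol $a$ is analytic on $\pi/16\le|\omega|\le\pi/4$. By Leibniz' rule, all transfer functions have $n$-th derivatives bounded by $2^{J\beta}(Cn)^n$. The filter coefficient at $l$ is therefore at most $2^{J\beta}(Cn/|l|)^n$. Likewise, $2^{-Jd/2}\psi(2^{-J}y)$ and $2^{-Jd/2}\phi(2^{-J}y)$ are bounded by $(Cn/|y|)^n$.

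Truncate all filters at $k=\lceil C'n\rceil$, with $C'$ large. This changes the operator norm of each layer by at most $2^{J\beta}e^{-n}$. The network is a sum of $J$ products of at most $2J+2$ layers. In each product, one layer has norm at most $C2^{J\beta}$ and the others have norm at most $C$.

The whole network therefore changes by an operator of norm at most $C^Je^{-n}$ and rank at most $2^{Jd+1}$. For $C_4$ large, the risk remains at most $C\rho_\sigma$. □

### *4.6. Proof of Theorem 4*

For $w\ge w_*$, the network of Section 4.2 fits into the widths of $\mathcal F$ after padding with zeros. Its weights are at most $C2^{J\beta}$, which is below $1/\delta$ for small $\sigma$.

Rounding the weights changes each block by at most $CJ^\gamma\delta$ in operator norm. The network is a sum of $J+1$ products of at most $2J+1$ blocks. In each product, one block has norm at most $C2^{J\beta}$ and the others are contractions. The total change is thus at most
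$$CJ^{2+\gamma}2^{J\beta}\delta\le C2^{-Js}.$$
Moreover $\mathbb E\|P_JY\|^2\le C$, and clipping does not increase the error. So some $F^*\in\mathcal F$ has $\mathcal R_\Pi(F^*)\le C\rho_\sigma$.

A network in $\mathcal F$ has at most $Cw^2J^{2\gamma+1}$ free weights. Hence $\log\#\mathcal F\le Cw^2J^{2\gamma+2}$.

Let $\hat{\mathcal R}$ be the empirical risk. The losses lie in $[0,4L^2]$, and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for every random variable $X\in[0,1]$. By independence,
$$\mathbb E\max_{F\in\mathcal F}\exp\Big(\frac N{4L^2}\big(\tfrac12\mathcal R_\Pi(F)-\hat{\mathcal R}(F)\big)\Big)\le\#\mathcal F .$$
Jensen's inequality and $\hat{\mathcal R}(\hat F)\le\hat{\mathcal R}(F^*)$ now give
$$\mathbb E\,\mathcal R_\Pi(\hat F)\le2\mathcal R_\Pi(F^*)+\frac{8L^2\log\#\mathcal F}{N},$$
which proves the claim. □
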